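# REG Revisited: A Short Regret Proof via the Sign of the Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Evaluation Gap (REG), due to Shen, Shen and Fox (2026), is a robust formulation of offline reinforcement learning whose dual is a one-sided regression problem. Its main theoretical result is a finite-sample regret bound. We derive this bound from one supporting-line inequality and one standard concentration estimate. The learned policy takes only actions of positive advantage, so its own evaluation error has a favorable sign and can be discarded. The proof uses neither the population dual solution nor convex conjugates, and it removes one term from the bound. The original statement leaves the learned solution informal. We use two properties that the original proof gives it, and we show that the bound can fail without the one that determines the policy. The same supporting-line inequality also gives a short proof of the REG duality theorem.

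## 1. Introduction

Offline reinforcement learning (RL) must choose a policy from logged data. The difficulty is that a critic can fit those data well and still misjudge a policy that behaves differently. Shen, Shen and Fox (2026), henceforth SSF, respond by optimizing only over policies that every well-fitting critic evaluates accurately. They show that the dual of this problem resembles Implicit Q-Learning (Kostrikov et al., 2021). Their main result, Theorem 4.6, stated formally as their Theorem A.5, bounds the regret of the policy obtained from the empirical dual.

Their proof passes through the population dual solution $V^*$ and splits the regret into three terms. It identifies advantages with worst-case Bellman residuals through Fenchel optimality conditions. It then proves uniform convergence twice, for the loss and for importance-weighted advantages.

How much of this is needed? Measured against the learned value function, the regret is proportional to the comparator's mean advantage minus the learned policy's mean advantage. The second mean is nonnegative, because the policy weights vanish where the advantage is negative. The first is controlled by the one-sided loss, because the comparator is feasible. Only that loss has to be estimated. Our contributions are:

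1. A short proof of the regret bound for every loss SSF allow, with explicit constants and without the term $\alpha_2\epsilon_2$.
2. A proof of their duality theorem, including the formula for the optimal weights, that uses no conjugates.
3. An explicit account of what the bound requires of the learned solution.

No lemma of SSF is assumed.

## 2. Related Works

**Telescoping and Pessimism.** Expressing a return through average Bellman errors is standard; see Kakade & Langford (2002) and equation (16) of SSF. The closest precedent for our regret argument is Xie & Jiang (2020, Theorem 2), who apply such an identity to two policies with one learned function. Discarding the learned policy's term by its sign is the usual mechanism in analyses of pessimism (Jin et al., 2021). Our observation is that REG's clipped weights already supply this sign.

**Occupancy Duality.** Nachum & Dai (2020) develop Fenchel duality for regularized occupancy problems, and clipped weights appear in OptiDICE (Lee et al., 2021). Zhan et al. (2022) prove regret bounds for a different primal–dual estimator under realizability and strong convexity. We know of no proof of the REG theorems other than the original.

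**Adversarial Rewards.** Husain et al. (2021) use a minimax theorem to turn a concave occupancy objective into ordinary RL with an adversarial reward, and then use monotonicity to pass to value functions. Zahavy et al. (2021) take a related view. The upper bound in our duality proof applies this idea to REG.

## 3. Preliminaries

Consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,d_0)$ with behavior policy $\mu$. Functions of states and actions are bounded and measurable. Only Theorem 4.2 requires finite spaces, as does its original proof.

Let $d_\pi$ be the normalized discounted occupancy of $\pi$, and write $\langle d,u\rangle=\mathbb E_d[u]$. The return satisfies $(1-\gamma)J_\pi=\langle d_\pi,r\rangle$. Every occupancy obeys the flow equation, which in discrete notation reads

$$\sum_a d(s,a)=(1-\gamma)d_0(s)+\gamma\sum_{\bar s,\bar a}P(s\mid\bar s,\bar a)\,d(\bar s,\bar a).$$

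Define the advantage $A_V(s,a)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]-V(s)$. Integrating $V$ against the flow equation gives

$$\langle d,r\rangle=(1-\gamma)\mathbb E_{d_0}[V]+\langle d,A_V\rangle. \tag{1}$$

**Standard Tools.** We use three textbook facts. The regret bound needs only the first.

- *Uniform convergence* (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). For i.i.d. $z_i$ and independent uniform signs $\sigma_i$, let $\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i)$. Suppose the functions in $\mathcal H$ take values in an interval $I$, and $\varphi:I\to[0,b]$ is $\ell$-Lipschitz. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\mathbb E\,\varphi(h(z))\le\frac1n\sum_i\varphi(h(z_i))+2\ell\,\mathcal R_n(\mathcal H)+b\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{2}$$
- *Finite MDPs* (Puterman, 1994, Chapter 6). The occupancies are exactly the nonnegative solutions of the flow equation, and they form a compact convex set. For any reward $\tilde r$, the optimal value function $V$ satisfies $\tilde r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]\le V(s)$ and $(1-\gamma)\mathbb E_{d_0}[V]=\max_\pi\langle d_\pi,\tilde r\rangle$.
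- *Minimax* (Sion, 1958). Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $\phi$ is affine in each argument, then $\sup_X\inf_Y\phi=\inf_Y\sup_X\phi$.

## 4. REG via a Supporting Line

We first turn the robust constraint into a single inequality. We then state the duality theorem and the regret bound, each of which follows from it.

### 4.1. The Evaluation Constraint

Let $f:\mathbb R\to\mathbb R_+$ be convex and differentiable with $f(0)=0$. Let $\kappa\in\{1,-1\}$ satisfy $f(\kappa x)\le f(-\kappa x)$ for all $x>0$. Write $\Delta_\pi q=r+\gamma P^\pi q-q$ for the Bellman error of a critic $q$. The REG problem is

$$\max_\pi\ \langle d_\pi,r\rangle\quad\text{s.t.}\quad\sup_q\Big\{|\langle d_\pi,\Delta_\pi q\rangle|:\ \mathbb E_{d_\mu}[f(\Delta_\pi q)]\le\epsilon_2\Big\}\le\epsilon_1. \tag{3}$$

We take $\epsilon_2>0$, which SSF also need for Slater's condition. With $x_+=\max(x,0)$, set

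$$g(x)=f(\kappa x_+),\qquad G(u)=\mathbb E_{d_\mu}[g(u)],\qquad K=\{u:G(u)\le\epsilon_2\},\qquad N(d)=\sup_{u\in K}\langle d,u\rangle.$$

Since $f'(0)=0$, the function $g$ is convex, nondecreasing and differentiable, with $g'(x)=\max(0,\kappa f'(\kappa x))$. In particular, $g'(x)=0$ for $x\le0$.

**Lemma 4.1** (Supporting Line). *Let $d=d_\pi$. The supremum in (3) equals $N(d)$. If it is finite, there is $\beta\ge0$ such that*

$$\langle d,u\rangle\le N(d)+\beta\,(G(u)-\epsilon_2)\qquad\text{for all }u. \tag{4}$$

The proof is in A.1. Consequently, every feasible $\pi$ has some $\alpha_2\ge0$ with

$$\langle d_\pi,u\rangle\le\epsilon_1+\alpha_2\,(G(u)-\epsilon_2)\qquad\text{for all }u. \tag{5}$$

We call any such $\alpha_2$ a **multiplier for $\pi$**.

### 4.2. The Dual Problem

In this notation, the dual objective and the weights of SSF are

$$\mathcal L(\alpha_1,\alpha_2,V)=(1-\gamma)\mathbb E_{d_0}[V]+\alpha_1\epsilon_1+\alpha_1\alpha_2\big(G(A_V/\alpha_1)-\epsilon_2\big),$$

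$$\omega=\alpha_2\,g'(A_V/\alpha_1)=\max\big(0,\ \alpha_2\kappa f'(\kappa A_V/\alpha_1)\big). \tag{6}$$

**Theorem 4.2** (Duality; SSF Theorem 4.2). *Let $\mathcal S$ and $\mathcal A$ be finite. Let $p^*$ be the value of (3), with $p^*=-\infty$ if no policy is feasible. Then*

$$p^*=\inf_{\alpha_1>0}\ \sup_{\alpha_2\ge0}\ \inf_V\ \mathcal L(\alpha_1,\alpha_2,V).$$

*If $(\alpha_1,\alpha_2,V)$ attains these three extrema, then (3) has an optimal policy, and every optimal policy $\pi^*$ satisfies $d_{\pi^*}=\omega\,d_\mu$. Moreover, $\alpha_2$ is a multiplier for $\pi^*$.*

The proof is in A.2. We write an infimum over $\alpha_1>0$ because the objective divides by $\alpha_1$.

### 4.3. Regret Analysis

**Assumption 4.3.** Rewards lie in $[0,R]$, the loss $f$ is $L$-smooth, and $|V|\le B$ for all $V\in\mathcal F_V$. The $n$ transitions $z_i=(s_i,a_i,s_i')$ are i.i.d., with $(s_i,a_i)\sim d_\mu$ and $s_i'\sim P(\cdot\mid s_i,a_i)$.

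Put $M=R+2B$. As in SSF, one symbol $\mathcal R_n(\mathcal F_V)$ bounds the Rademacher complexity on both the $s_i$ and the $s_i'$.

The empirical dual $\hat{\mathcal L}$ restricts $V$ to $\mathcal F_V$ and replaces $G(A_V/\alpha_1)$ by

$$\hat G(\alpha_1,V)=\frac1n\sum_i g\big(Z_V(z_i)/\alpha_1\big).$$

Here $Z_V$ may be either $A_V$ or its one-sample version $r(s,a)+\gamma V(s')-V(s)$. Both occur in the original proof, and we cover both.

**Definition 4.4** (Learned Solution). A learned solution consists of $\hat\alpha_1>0$, $\hat\alpha_2\ge0$, $\hat V\in\mathcal F_V$, their weights $\hat\omega$ from (6), and a policy $\hat\pi$, such that

- **(S1)** $\hat G(\hat\alpha_1,\hat V)\le\epsilon_2$;
- **(S2)** $\hat\omega>0$ almost surely under $d_{\hat\pi}$.

Every saddle point of $\hat{\mathcal L}$ satisfies (S1), since otherwise $\hat{\mathcal L}$ grows without bound in $\alpha_2$. SSF use this empirical constraint in their (23)–(24). Property (S2) holds whenever $\hat\pi(a\mid s)\propto\mu(a\mid s)\hat\omega(s,a)$ at the states $\hat\pi$ visits. It is weaker than the relation $d_{\hat\pi}=\hat\omega\,d_\mu$, by which SSF specify the policy and which they use in their (29).

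**Lemma 4.5** (Concentration). *Fix $c\ge1$ and $\delta\in(0,1)$. Under Assumption 4.3, with probability at least $1-\delta$, all $V\in\mathcal F_V$ and $\alpha_1\ge1/c$ satisfy*

$$G(A_V/\alpha_1)\le\hat G(\alpha_1,V)+\eta,\qquad\eta:=c^2L\left(4M\,\mathcal R_n(\mathcal F_V)+3M^2\sqrt{\frac{\ln(2/\delta)}{n}}\right).$$

**Theorem 4.6** (Regret; SSF Theorems 4.6 and A.5). *Let Assumption 4.3 hold. Let $\pi^*$ be any policy feasible for (3), and let $\alpha_2$ be any multiplier for it. With probability at least $1-\delta$, every learned solution with $\hat\alpha_1\in[1/c,c]$ satisfies*

$$J_{\pi^*}-J_{\hat\pi}\le\frac{c}{1-\gamma}\,(\epsilon_1+\alpha_2\eta).$$

Both proofs are in A.3. SSF write $a$ for $c$ and absorb it into $O(\cdot)$. Taking $\pi^*$ to be the best policy supported by the data gives their bound, without its term $\alpha_2\epsilon_2$.

**Corollary 4.7.** *In Theorem 4.6, let $f(x)=x^2/2$, so that $L=1$, and put $W=\|d_{\pi^*}/d_\mu\|_{L^2(d_\mu)}$. Then*

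$$J_{\pi^*}-J_{\hat\pi}\le\frac{c}{1-\gamma}\left(\epsilon_1+\frac{W\eta}{\sqrt{2\epsilon_2}}\right).$$

This is their square-loss corollary. The factor $W/\sqrt2$ is the constant implicit in their substitution $\alpha_2=\Theta(\epsilon_2^{-1/2})$.

**The Role of $\alpha_2$.** SSF use one pair $(\alpha_1,\alpha_2)$ in both the population and the empirical objective, and their Lemma A.4 takes it from a population solution. By Theorem 4.2, that $\alpha_2$ is a multiplier for $\pi^*$, so Theorem 4.6 applies to it.

One may also want a bound in terms of a separately learned $\hat\alpha_2$. Suppose $xg'(x)\le k\,g(x)$ for all $x$; the square, expectile and Huber losses satisfy this with $k=2$. At a saddle point of $\hat{\mathcal L}$, put $u_i=Z_{\hat V}(z_i)/\hat\alpha_1$. Stationarity in $\alpha_1$ and the relation $\hat\alpha_2(\hat G-\epsilon_2)=0$ give

$$\epsilon_1=\frac{\hat\alpha_2}{n}\sum_iu_ig'(u_i)\le k\hat\alpha_2\epsilon_2.$$

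Setting $u=0$ in (5) gives $\alpha_2\epsilon_2\le\epsilon_1$. Hence $\alpha_2$ may be replaced by $k\hat\alpha_2$ in the bound. We do not claim this replacement for other losses.

**The Role of (S1).** If only $\hat G\le C\epsilon_2$ is known, with $C\ge1$, our proof adds $(C-1)\alpha_2\epsilon_2$ inside the parentheses. This is the form of the original bound.

If the multipliers are held fixed, so that $\hat\alpha_2=\alpha_2$, and $d_{\hat\pi}=\hat\omega\,d_\mu$ is taken literally, then (S1) is unnecessary. Indeed, for $u=A_{\hat V}/\hat\alpha_1$, convexity gives $\langle d_{\hat\pi},u\rangle=\alpha_2\mathbb E_{d_\mu}[ug'(u)]\ge\alpha_2G(u)$. Then (1) and (5) bound the regret by $c\epsilon_1/(1-\gamma)$.

**The Role of (S2).** The bound can fail if $\hat\pi$ reaches states where the weights do not determine it. Take $\gamma=0$, two equally likely states $1$ and $2$, actions $a\in\{0,1\}$ with reward $a$, uniform $\mu$, and the square loss. For small $t>0$, let $\epsilon_1=t$ and $\epsilon_2=t^2/8$. Let $\mathcal F_V=\{V\}$, where $V(1)=1-t$ and $V(2)=1$.

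The policy that always plays $1$ has $N=t/\sqrt2$, so it is feasible, and its multipliers are at most $\epsilon_1/\epsilon_2=8/t$. If the pair $(1,1)$ has empirical frequency $\hat p>0$, the empirical saddle point has $\hat\alpha_1=2\sqrt{\hat p}$ and $\hat\alpha_2=4/t$. As $n\to\infty$ we have $\hat\alpha_1\to1$, and both our bound and the original become $O(t)$. Yet $\hat\omega$ vanishes at state $2$, and following $\mu$ there costs $1/4$.

## 5. Comparison with the Original Proofs

Table 1 lists what each argument uses. Our whole proof of Theorem 4.6 consists of A.1 and the first two proofs in A.3.

*Table 1. Ingredients of the two analyses.*

| Step | SSF | This paper |
|---|---|---|
| Regret decomposition | Three terms, through $V^*$ | Identity (1) at $\hat V$ |
| Comparator's error | Advantages matched to worst-case residuals, using strict convexity | Inequality (5) |
| Learned policy's error | Importance sampling and a Lipschitz estimate using $f''$ | Discarded by sign |
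| Uniform convergence | Two function classes | One class, one direction |
| Dual value | Three Lagrangian steps and two conjugate computations | Inequality (4) and one minimax exchange |

## 6. Conclusion

The REG regret bound follows from three facts. A feasible comparator's mean advantage is controlled by the one-sided loss, that loss concentrates, and the learned policy's mean advantage is nonnegative. Like the original, our result concerns the policy defined by the exact weights (6). It does not cover the additional critic approximation or the orthogonal policy gradient used in the practical algorithm.

## References

Husain, H., Ciosek, K., and Tomioka, R. Regularized policies are reward robust. *AISTATS*, 2021. arXiv:2101.07012.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

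Kostrikov, I., Nair, A., and Levine, S. Offline reinforcement learning with implicit Q-learning. arXiv:2110.06169, 2021.

Lee, J., Jeon, W., Lee, B.-J., Pineau, J., and Kim, K.-E. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021. arXiv:2106.10783.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

Nachum, O. and Dai, B. Reinforcement learning via Fenchel–Rockafellar duality. arXiv:2001.01866, 2020.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Shen, H., Shen, W., and Fox, R. REG: In-sample RL via regularizing the evaluation gap. *ICML*, PMLR 306, 2026.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020. arXiv:2003.03924.

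Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. Reward is enough for convex MDPs. *NeurIPS*, 2021. arXiv:2106.00661.

Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. D. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022. arXiv:2202.04634.

# A. Proofs

## A.1. Proof of Lemma 4.1

Every function $\Delta$ is the Bellman error of some critic, namely the $Q$-function of $\pi$ for the reward $r-\Delta$. So the supremum in (3) runs over all $\Delta$ with $\mathbb E_{d_\mu}[f(\Delta)]\le\epsilon_2$.

- Given $\Delta$, the function $u=|\Delta|$ has $g(u)\le f(\Delta)$ and $\langle d,u\rangle\ge|\langle d,\Delta\rangle|$.
- Given $u$, the function $\Delta=\kappa u_+$ has $f(\Delta)=g(u)$ and $|\langle d,\Delta\rangle|\ge\langle d,u\rangle$.

Hence the supremum equals $N(d)$.

Now suppose $N(d)<\infty$, and let $\Phi(t)=\sup\{\langle d,u\rangle:G(u)\le t\}$ for $t\ge0$. This function is nonnegative and nondecreasing, and it is concave because $G$ is convex. It is finite, since rescaling $u$ gives $\Phi(t)\le(t/\epsilon_2)N(d)$ for $t\ge\epsilon_2$. It therefore has a supporting line of slope $\beta\ge0$ at the interior point $\epsilon_2$, and

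$$\langle d,u\rangle\le\Phi(G(u))\le N(d)+\beta\,(G(u)-\epsilon_2).\qquad\square$$

## A.2. Proof of Theorem 4.2

Write $u=A_V/\alpha_1$. By (1), every occupancy $d$ satisfies

$$\mathcal L(\alpha_1,\alpha_2,V)=\langle d,r\rangle+\alpha_1\big[\epsilon_1+\alpha_2(G(u)-\epsilon_2)-\langle d,u\rangle\big]. \tag{7}$$

**Lower Bound.** Take $\alpha_2=\beta$ from (4) in (7). This gives

$$\sup_{\alpha_2}\inf_V\mathcal L\ \ge\ H(d):=\langle d,r\rangle+\alpha_1(\epsilon_1-N(d)), \tag{8}$$

which holds trivially if $N(d)=\infty$. For feasible $d$ we have $H(d)\ge\langle d,r\rangle$. So the dual value is at least $p^*$.

**Upper Bound.** The pairs $(\alpha_1,\alpha_1v)$ with $\alpha_1>0$ and $v\in K$ form a convex cone $Y$. The infimum of $\langle d,r-\alpha_1v\rangle+\alpha_1\epsilon_1$ over $Y$ is $\langle d,r\rangle$ if $d$ is feasible, and $-\infty$ otherwise. By the minimax theorem,

$$p^*=\inf_Y\Big[\max_d\,\langle d,r-\alpha_1v\rangle+\alpha_1\epsilon_1\Big].$$

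Fix a point of $Y$, and let $V$ be the optimal value function for the reward $r-\alpha_1v$. The bracket equals $(1-\gamma)\mathbb E_{d_0}[V]+\alpha_1\epsilon_1$. Also $A_V\le\alpha_1v$, so $G(A_V/\alpha_1)\le G(v)\le\epsilon_2$. Thus $\mathcal L(\alpha_1,\alpha_2,V)$ is at most the bracket for every $\alpha_2\ge0$, and the dual value is at most $p^*$.

**Weights.** Let $(\alpha_1,\alpha_2,V)$ attain the extrema. Then $p^*=\mathcal L(\alpha_1,\alpha_2,V)$ is finite, so the compact set of feasible occupancies is nonempty and contains an optimum. Let $d^*$ be any optimum, and put $d^\circ=\omega\,d_\mu=\alpha_2\nabla G(u)$.

The equation $\nabla_V\mathcal L=0$ is exactly the flow equation for $d^\circ$, so $d^\circ$ is an occupancy. Convexity gives $\langle d^\circ,v-u\rangle\le\alpha_2(G(v)-G(u))$. Combined with (7) at $d^\circ$, this becomes

$$\langle d^\circ,v\rangle\le\epsilon_1+\alpha_2(G(v)-\epsilon_2)+\frac{\langle d^\circ,r\rangle-p^*}{\alpha_1}\qquad\text{for all }v. \tag{9}$$

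Taking the supremum over $v\in K$ shows that $H(d^\circ)\ge p^*$. Also $H(d^*)\ge p^*$, while (8) gives $H(\bar d)\le p^*$ at the midpoint $\bar d=(d^\circ+d^*)/2$. Since $N$ is convex, it follows that

$$2N(\bar d)=N(d^\circ)+N(d^*)<\infty. \tag{10}$$

Some $v\in K$ attains $N(\bar d)$. To see this, note that finiteness forces $\bar d$ to vanish off the support of $d_\mu$. It also forces $g\not\equiv0$, so that $g(x)\to\infty$ as $x\to\infty$. We may therefore maximize over the nonnegative members of $K$ that vanish off that support, and these form a compact set.

By (10), this $v$ attains both $N(d^\circ)$ and $N(d^*)$. For either occupancy $d$, inequality (4) then shows that $v$ maximizes $\langle d,\cdot\rangle-\beta G$, where $\beta$ depends on $d$. So both occupancies are multiples of $\nabla G(v)$. Both have total mass one, and hence $d^\circ=d^*$. The last term of (9) now vanishes, which shows that $\alpha_2$ is a multiplier. $\square$

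## A.3. Proof of Theorem 4.6

*Proof of Lemma 4.5.* Let $X_V=\frac1n\sum_i\sigma_iZ_V(z_i)$. For the one-sample advantage, the reward term has mean zero, and the two value terms give

$$\mathbb E\sup_VX_V\le(1+\gamma)\mathcal R_n(\mathcal F_V).$$

For $Z_V=A_V$ the same bound follows by Jensen's inequality in the $s_i'$.

Fix $V_0\in\mathcal F_V$. For every $\tau\in[0,c]$,

$$\tau X_V\le c\,\Big(\sup_{V'}X_{V'}-X_{V_0}+|X_{V_0}|\Big),$$

because the expression in parentheses is nonnegative and at least $X_V$. We have $\mathbb EX_{V_0}=0$, and $\mathbb E|X_{V_0}|\le M/\sqrt n$ because $|Z_V|\le M$. So the class $\mathcal H=\{\tau Z_V:\tau\in[0,c],\,V\in\mathcal F_V\}$ satisfies

$$\mathcal R_n(\mathcal H)\le c\,\big(2\mathcal R_n(\mathcal F_V)+M/\sqrt n\big).$$

On $[-cM,cM]$, the function $g$ is $cLM$-Lipschitz with values in $[0,c^2LM^2/2]$. By (2), with probability at least $1-\delta$,

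$$\mathbb E\,g(Z_V/\alpha_1)-\hat G(\alpha_1,V)\le c^2L\left(4M\,\mathcal R_n(\mathcal F_V)+M^2\,\frac{2+\sqrt{\ln(1/\delta)/8}}{\sqrt n}\right)\le\eta$$

for all $V\in\mathcal F_V$ and $\alpha_1\ge1/c$. Finally, $G(A_V/\alpha_1)\le\mathbb E\,g(Z_V/\alpha_1)$ by Jensen's inequality. $\square$

*Proof of Theorem 4.6.* Put $u=A_{\hat V}/\hat\alpha_1$. The weights $\hat\omega$ vanish where $u\le0$, so (S2) gives $\langle d_{\hat\pi},u\rangle\ge0$. On the event of Lemma 4.5, (S1) gives $G(u)\le\epsilon_2+\eta$. Apply (1) with $\hat V$ to both policies, subtract, and use (5):

$$\begin{aligned}(1-\gamma)(J_{\pi^*}-J_{\hat\pi})&=\hat\alpha_1\big(\langle d_{\pi^*},u\rangle-\langle d_{\hat\pi},u\rangle\big)\\&\le\hat\alpha_1\big(\epsilon_1+\alpha_2(G(u)-\epsilon_2)\big)\\&\le c\,(\epsilon_1+\alpha_2\eta).\qquad\square\end{aligned}$$

*Proof of Corollary 4.7.* Feasibility forces $d_{\pi^*}$ to have a density $w$ with respect to $d_\mu$. The Cauchy–Schwarz inequality gives $N(d_{\pi^*})\le W\sqrt{2\epsilon_2}$, and testing with rescaled truncations of $w$ gives equality. Hence $W\sqrt{2\epsilon_2}\le\epsilon_1$.

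Take $\alpha_2=W/\sqrt{2\epsilon_2}$. Integrating $wu\le w^2/(2\alpha_2)+\alpha_2u_+^2/2$ against $d_\mu$ yields

$$\langle d_{\pi^*},u\rangle\le W\sqrt{2\epsilon_2}+\alpha_2\,(G(u)-\epsilon_2).$$

So $\alpha_2$ is a multiplier for $\pi^*$, and Theorem 4.6 applies. $\square$
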